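\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\wkto}{\xrightarrow{wk}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}

\title[A convergence criterion for power iteration]{A convergence criterion for power iteration over the Levi-Civita field}
\author{Claude}
\date{Autonomous unpublished manuscript}

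\begin{document}

\begin{abstract}
We give a necessary and sufficient condition for the weak convergence of normalized power iteration over the Levi-Civita field $\C$. The matrix and the start vector are arbitrary, provided that no iterate vanishes. This extends a theorem of Ebker, Muranova and Schmidt, who gave a sufficient condition for diagonalizable matrices. In the convergent case we find the exact rate for every sufficiently long truncation of the iterates, normalized by a coordinate. If the matrix and the start vector are at most finite and the iteration of their complex parts converges, we compute the first exponent, if there is one, at which convergence fails. When the entries are convergent Puiseux series, coefficientwise convergence implies uniform convergence near the origin.

\smallskip
MSC2020: 65F15, 13F25, 12J15.
\smallskip

Keywords: power iteration, Levi-Civita field, weak convergence, Jordan form, Puiseux series, linear recurrence.
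\end{abstract}

\maketitle

\section{Introduction}

An eigenvalue problem that depends on a small parameter is a problem about a matrix with power series entries. Through companion matrices, so is the expansion of the branches of an algebraic curve. The Levi-Civita field $\C$ is a convenient setting for both, since it is algebraically closed and contains the Puiseux series. A numerical method over $\C$ is expected to approximate each coefficient of the answer, which is the idea behind weak convergence.

In \cite{EMS} Ebker, Muranova and Schmidt prove the weak convergence of power iteration over $\C$. Their Theorem~4.3 concerns a diagonalizable matrix $A$ with real, at most finite eigenvalues whose constant terms satisfy $1=\nu_1[0]>|\nu_j[0]|$ for $j\ge2$. All eigencomponents of the start vector $\x$ must be at most finite, and the first must not be infinitely small. Their Theorem~5.5 passes by rescaling to diagonalizable matrices whose leading coefficient matrix has a dominant eigenvalue.

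Related results are known in several other settings. For complex matrices, Jordan blocks and eigenvalues of equal modulus are analyzed in \cite{PP}. Convergence in a non-Archimedean absolute value, which corresponds to strong convergence in $\C$, is studied in \cite{CDP,Kul}. For dual numbers and dual quaternions, that is, for series cut off after the linear term, the Hermitian case is treated in \cite{CQ}. The closest later work is \cite{YQC}, on dual matrices that need not be Hermitian or diagonalizable. It proves linear convergence when the top eigenvalue of the constant part is strictly dominant, semisimple and does not split, and it also addresses the necessity of this condition. Convergence of the derivatives of a contracting iteration is a standard topic in automatic differentiation \cite{Gil}.

We decide the convergence of power iteration for every $A\in\C^{n\times n}$ and every $\x\in\C^n$ with $A^n\x\ne\mathbf0$, Theorem~\ref{thm:main}. Let $\nu_1$ be an eigenvalue of largest modulus occurring in $\x$, with the longest Jordan chain among these. The criterion has two parts. The spectral part requires that for every other eigenvalue $\nu_j$ occurring in $\x$, either the constant term of $\nu_j/\nu_1$ has modulus less than one, or $\nu_j/\nu_1$ is a complex number and the chain of $\nu_j$ is shorter. The second part is an inequality between the leading exponents of $n+1$ explicit vectors. If both parts hold, the normalized iterates converge up to a phase and the Rayleigh quotients converge to $\nu_1$. If one of them fails, no normalization that keeps the iterates at most finite converges to a limit with a nonzero constant term. Sufficiency follows the classical Jordan form argument, so the main point is necessity.

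Two quantitative results complete the criterion. In Theorem~\ref{thm:rate} we normalize by a coordinate and consider the error in the coefficients of order at most $r$, for $r$ large. It either vanishes eventually, or has exact order $1/k$, or has exact order $k^{D(r)}\rho^k$ in the sense of the upper limit. Here $D(r)=r/\gamma+O(1)$, and $\rho,\gamma$ are read off from the spectrum. In Theorem~\ref{thm:order} we take at most finite $A$ and $\x$ whose complex parts give a convergent iteration, and we find exactly up to which order the coefficients converge. Order one is the case of dual complex matrices, now with a dominant Jordan block allowed. Quaternions are not considered here.

The two parts of the criterion resemble the two alternatives in the Beraha--Kahane--Weiss theorem \cite{BKW,Sok}. There, zeros of nondegenerate sums $\sum_j\alpha_j\nu_j^k$ of analytic functions accumulate where two dominant $\nu_j$ have equal modulus or the dominant $\alpha_j$ vanishes; see also \cite{BFS} for ratios of such sequences. Our series may diverge, and we do not use that theorem.

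Section~2 fixes the notation. Section~3 studies the coefficients of powers and of recurrent sequences. Section~4 contains the three theorems above. In Section~5 we apply them to generic start vectors, companion matrices and Puiseux series. Section~6 estimates the number of steps and gives examples.

\section{Preliminaries}

We follow the notation of \cite{EMS} and refer to \cite{Berz} for the basic facts. A set of rationals is \emph{left-finite} if it has finitely many elements below any bound. The field $\C$ consists of the series $a=\sum_{q\in\mathbb Q}a[q]d^q$ with complex coefficients and left-finite support. The series with real coefficients form a real closed field $\R$, with order $\succ$, and $\C$ is its algebraic closure. We write $|a|=\sqrt{\overline aa}$ and $\|\x\|_2=\sqrt{\x^*\x}$. The coordinates of $\x$ are denoted by $\x^i$.

The valuation $\lambda(a)$ is the least element of the support of $a$, with $\lambda(0)=\infty$. The field $\C$ is complete for it. Elements with $\lambda(a)\ge0$ are called \emph{at most finite}. They form a ring $\OO$, on which the \emph{complex part} $\pi(a)=a[0]$ is a ring homomorphism. A \emph{unit} is an element with $\lambda(a)=0$. For vectors, matrices and polynomials, $[q]$ and $\pi$ act entrywise, and $\lambda$ is the minimum over the entries. For rational $r$ put
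\[
|a|_r=\max_{q\le r}|a[q]|,
\]
where for a vector the maximum also runs over the coordinates.

\begin{definition}
A sequence $(a_k)$ converges to $a$ \emph{strongly} if $\lambda(a_k-a)\to\infty$, and \emph{weakly}, written $a_k\wkto a$, if $|a_k-a|_r\to0$ for all $r$. It is \emph{regular} if the union of its supports is left-finite. Let $r\in\mathbb Q_{\ge0}\cup\{\infty\}$. A regular sequence \emph{converges up to order $r$}, written $a_k\to_ra$, if $a_k[q]\to a[q]$ for all rational $q\le r$.
\end{definition}

For regular sequences, $\to_\infty$ is the same as weak convergence. We always allow ourselves to discard finitely many terms of a sequence. The next lemma is a version of \cite[Lemma~2.22, Theorems~3.4 and~3.6]{EMS}.

\begin{lemma}\label{lem:arith}
Let $(a_k)$ and $(b_k)$ be regular.
\begin{enumerate}
\item The sequence $(a_kb_k)$ is regular. If $a_k\to_ra$ and $b_k\to_rb$, then $a_kb_k\to_rab$, provided that $r=\infty$ or that both sequences are at most finite. For at most finite sequences and finite $r$ we have $|a_kb_k|_r\le C|a_k|_r|b_k|_r$ with $C$ independent of $k$.
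\item If the $a_k$ are units, then $(1/a_k)$ is regular. If also $a_k\to_ra$ for a unit $a$, then $1/a_k\to_r1/a$. The same holds for square roots of positive units of $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The sum of two left-finite sets is left-finite, and $(a_kb_k)[q]$ is a sum of products $a_k[p]b_k[q-p]$ over a finite set of $p$ independent of $k$. For at most finite sequences only $0\le p\le q$ occur.

(2) Write $a_k=a_k[0](1+\xi_k)$. The supports of the $\xi_k$ lie in a left-finite set of positive rationals, and the additive monoid generated by such a set is left-finite. By the binomial series, $(1+\xi_k)^{-1}$ and $(1+\xi_k)^{1/2}$ are supported in this monoid. Their coefficients of order $q$ are fixed polynomials in finitely many $\xi_k[p]$ with $p\le q$.
\end{proof}

The same remark on monoids shows that $(\eta^k)$ is regular for every $\eta\in\OO$.

\section{Properties of powers and recurrent sequences}

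The main results of this section are Theorems~\ref{thm:growth} and~\ref{thm:ratio}, on which the necessity statements of Section~4 rest.

A sequence $(a_k)$ of complex numbers or vectors is an \emph{exponential polynomial} if $a_k=\sum_\theta P_\theta(k)\theta^k$ for large $k$, where the sum is finite, $\theta\in\mathbb C\setminus\{0\}$, and the $P_\theta$ are polynomials. We put $\deg0=-\infty$. The following facts are classical; for the last one compare \cite{FV}.

\begin{lemma}\label{lem:exp}
Let $(a_k)$ be an exponential polynomial and $e\ge0$ an integer.
\begin{enumerate}
\item Suppose that some $P_\theta$ is nonzero. Let $\tau$ be the largest $|\theta|$ with $P_\theta\ne0$, and let $D=\max_{|\theta|=\tau}\deg P_\theta$. Then
\[
0<\limsup_{k\to\infty}\frac{|a_k|}{k^D\tau^k}<\infty .
\]
In particular, $a_k=o(k^{e+1})$ implies $a_k=O(k^e)$.
\item The sequence $k^{-e}a_k$ converges if and only if $P_\theta=0$ for $|\theta|>1$, $\deg P_\theta<e$ for $|\theta|=1$, $\theta\neq1$, and $\deg P_1\le e$.
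\item If $k^{-e}a_k$ is bounded and its consecutive differences tend to zero, then it converges.
\item If the $a_k$ are nonzero scalars and $a_{k+1}/a_k\to\mu$, then $\mu\ne0$ and $a_k/(k^D\mu^k)$ has a nonzero limit.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite sum $T_k=\sum_{|\zeta|=1}\beta_\zeta\zeta^k$ we have $\beta_\zeta=\lim_K\frac1K\sum_{k<K}T_k\zeta^{-k}$. Hence $T_k\to0$ only if all $\beta_\zeta$ vanish. Now $a_k=k^D\tau^k(T_k+o(1))$ with a nonzero sum of this kind, which proves (1).

By (1), $a_k=o(k^e)$ holds exactly when $P_\theta=0$ for $|\theta|>1$ and $\deg P_\theta<e$ for $|\theta|=1$. Applying this to $a_k-\alpha k^e$ gives (2). In (3) we have $k^{-e}a_k=T_k+o(1)$ by (1), for a possibly zero sum $T_k$. From $T_{k+1}-T_k\to0$ we get $\beta_\zeta=0$ for $\zeta\ne1$. In (4) we have $a_{k+1}-\mu a_k=o(k^D\tau^k)$, so $\tau T_{k+1}-\mu T_k\to0$. Thus only $\zeta=\mu/\tau$ occurs in $T_k$.
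\end{proof}

A nonzero generalized eigenvector $\w$ of $B\in\C^{n\times n}$, with eigenvalue $\eta$, has \emph{height} $m$ if $m$ is the least integer with $(B-\eta)^m\w=\mathbf0$. Then for every scalar $\theta$
\begin{equation}\label{eq:jordan}
(B-\theta)^l\w=\sum_{h=0}^{\min(l,m-1)}\binom lh(\eta-\theta)^{l-h}(B-\eta)^h\w .
\end{equation}
Suppose that all nonzero generalized eigencomponents of $\x$ belong to at most finite eigenvalues. As is usual in perturbation theory \cite{Kato}, we group them: for $\theta\in\mathbb C$, let $\x_{(\theta)}$ be the sum of the components whose eigenvalue has complex part $\theta$. The entries of $B$ may be infinitely large.

\begin{lemma}\label{lem:orbit}
In this situation the following holds.
\begin{enumerate}
\item The sequence $(B^k\x)$ is regular. If $0<\gamma<\infty$ and $\lambda(\eta-\theta)\ge\gamma$ for all eigenvalues $\eta$ occurring in $\x_{(\theta)}$, then $\lambda((B-\theta)^l\x_{(\theta)})\ge\gamma l-C$ with $C$ independent of $l$.
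\item For every matrix $G$ with $n$ columns and every $q$, the sequence $(GB^k\x)[q]$ is an exponential polynomial. For large $k$,
\begin{equation}\label{eq:orbit}
(GB^k\x)[q]=\sum_{\theta\ne0}\theta^k\sum_{l\ge0}\binom kl\theta^{-l}\bigl(G(B-\theta)^l\x_{(\theta)}\bigr)[q].
\end{equation}
\item Let $e\ge0$ be an integer. The sequence $k^{-e}B^k\x$ converges up to order $r$ if and only if all coefficients of order at most $r$ of $(B-\theta)^l\x_{(\theta)}$ vanish in each of the cases
\[
|\theta|>1,\ l\ge0;\qquad |\theta|=1,\ \theta\ne1,\ l\ge e;\qquad \theta=1,\ l\ge e+1 .
\]
Then $k^{-e}B^k\x\to_r(B-1)^e\x_{(1)}/e!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{eq:jordan} with $\theta=0$ gives regularity, and with $\theta=\pi(\eta)$ it gives the estimate. A suitable $\gamma$ always exists. Hence the inner sums in \eqref{eq:orbit} are finite, and $\x_{(0)}$ does not contribute at order $q$ for large $k$. Expanding $B^k=(\theta+(B-\theta))^k$ on each $\x_{(\theta)}$ proves (2). Since $\binom kl$ has degree $l$ in $k$, part (3) follows from Lemma~\ref{lem:exp}(2).
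\end{proof}

In the next theorem one cannot simply divide by $t_k$, because inversion is not weakly continuous. For instance, $1+d^{-1}/k\wkto1$, while the inverses have unbounded coefficients. We rescale the variable $d$ instead.

\begin{theorem}\label{thm:growth}
Let $(t_k)$ be regular with a nonzero weak limit, let $\zeta\in\C$ and $p\in\mathbb Z$. Suppose that $(k^p\zeta^kt_k)$ is regular and weakly convergent. Then $\zeta\in\OO$, and one of the following holds:
\[
|\pi(\zeta)|<1;\qquad \zeta\in\mathbb C,\ |\zeta|=1,\ p<0;\qquad \zeta=1,\ p=0 .
\]
\end{theorem}

\begin{proof}
Dividing by the limit, we may assume $t_k\wkto1$. Then $\lambda(t_k)\le0$ for large $k$, so $\lambda(\zeta)<0$ would contradict regularity. Put $\theta=\pi(\zeta)$ and suppose $|\theta|\ge1$. If $\zeta=\theta$, the coefficient of order zero shows that $k^p\theta^k$ converges. This gives one of the last two alternatives.

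It remains to exclude $\zeta=\theta(1+\xi)$ with $0<\gamma:=\lambda(\xi)<\infty$. Put $a=\xi[\gamma]$ and consider the automorphisms
\[
\sigma_k:\ \sum_qc[q]d^q\longmapsto\sum_qc[q]\,k^{-q/\gamma}d^q
\]
of $\C$, which preserve supports. We have $k\sigma_k(\xi)\wkto ad^\gamma$. Therefore
\[
\sigma_k\bigl((1+\xi)^k\bigr)=\sum_{l\ge0}\binom klk^{-l}\bigl(k\sigma_k(\xi)\bigr)^l\wkto E:=\sum_{l\ge0}\frac{a^ld^{\gamma l}}{l!},
\]
because only the terms with $l\le q/\gamma$ contribute at order $q$.

Let $M_k=|\sigma_k(t_k)|_0$, so that $M_k\ge|t_k[0]|\to1$. The sequence $\sigma_k(t_k)/M_k$ is regular. Its coefficients of positive order tend to zero. Its finitely many remaining coefficients have maximum modulus one. Along a subsequence it thus converges weakly to some $t\ne0$ with finite support.

The support of $tE$ is infinite. Otherwise $E$ would be a rational function of some $s=d^{1/N}$ with $N\gamma\in\mathbb N$, whereas $E=\exp(as^{N\gamma})$. Being left-finite, this support contains a $q$ with $p+q/\gamma>0$. Along the subsequence, Lemma~\ref{lem:arith} gives
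\[
(k^p\zeta^kt_k)[q]=k^{p+q/\gamma}\,\theta^kM_k\bigl((tE)[q]+o(1)\bigr).
\]
The right side is unbounded, which contradicts weak convergence.
\end{proof}

This argument uses coefficients of arbitrarily high order. At a finite order we use the following substitute.

\begin{theorem}\label{thm:ratio}
Let $(c_k)$ be a regular sequence of units such that $(c_k[q])_k$ is an exponential polynomial for every $q$. If $c_{k+1}/c_k\to_r\eta$, then $\eta$ is a unit, and for some integer $e\ge0$ the sequence $c_k/(k^e\eta^k)$ converges up to order $r$ to a unit.
\end{theorem}

\begin{proof}
The ratios are units, so $\eta\in\OO$ and $c_{k+1}[0]/c_k[0]\to\eta[0]$. By Lemma~\ref{lem:exp}(4), $\eta$ is a unit, and for some $e$ the constant terms of $b_k=c_k/(k^e\eta^k)$ have a nonzero limit. Apply Lemma~\ref{lem:orbit} to the $1\times1$ matrix $\eta^{-1}$ and multiply by $c_k$. This shows that $(b_k)$ is regular and that each $k^eb_k[q]$ is an exponential polynomial. Moreover, $b_{k+1}=(1+\varepsilon_k)b_k$ with $\varepsilon_k\in\OO$ and $\varepsilon_k\to_r0$.

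We use induction along the union of the supports of the $b_k$. Let $0<q\le r$, and suppose that $b_k[p]$ converges for all $p<q$. Then
\begin{equation}\label{eq:step}
b_{k+1}[q]-\frac{b_{k+1}[0]}{b_k[0]}\,b_k[q]=\sum_{0\le p<q}\varepsilon_k[q-p]\,b_k[p]\longrightarrow0 .
\end{equation}
So the consecutive differences of $b_k[q]/b_k[0]$ tend to zero, and $b_k[q]=o(k)$. By Lemma~\ref{lem:exp}(1), $b_k[q]$ is bounded. Now \eqref{eq:step} gives $b_{k+1}[q]-b_k[q]\to0$, and $b_k[q]$ converges by Lemma~\ref{lem:exp}(3).
\end{proof}

\section{Convergence of power iteration}

Throughout this section $A\in\C^{n\times n}$ and $\x\in\C^n$ satisfy $A^n\x\ne\mathbf0$. Equivalently, no iterate vanishes. The following definition does not depend on a choice of norm or phase.

\begin{definition}\label{def:conv}
The power iteration for $(A,\x)$ \emph{converges up to order $r$} if there are scalars $s_k\in\C$ such that the vectors $\z_k=s_kA^k\x$ are at most finite, $\z_k[q]$ converges for every $q\le r$, and $\lim\z_k[0]\ne\mathbf0$. For $r=\infty$ we say that it \emph{converges}.
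\end{definition}

Regularity is not assumed here. If the iterates normalized in the $\ell^2$-norm or the maximum norm converge weakly, possibly after multiplication by scalars of modulus one, then the iteration converges in this sense.

Write
\[
\x=\w_1+\dots+\w_J,
\]
where $\w_j\ne\mathbf0$ is a generalized eigenvector of $A$ of height $m_j$ with eigenvalue $\nu_j$, and the $\nu_j$ are distinct. Choose the numbering so that the pair $(|\nu_1|,m_1)$ is lexicographically maximal. Then $\nu_1\ne0$, and we put
\[
B=A/\nu_1,\qquad \eta_j=\nu_j/\nu_1\in\OO,\qquad m=m_1,
\]
\[
\vv=(B-1)^{m-1}\w_1,\qquad \y=\sum_{\lambda(\eta_j)=0}\w_j,\qquad q_0=\min_{0\le k<n}\lambda(B^k\y).
\]
Thus $\vv$ is an eigenvector of $A$ for $\nu_1$. The criterion consists of a spectral condition and a condition on valuations:
\begin{itemize}
\item[(S)] for every $j\ge2$, either $|\pi(\eta_j)|<1$, or $\eta_j\in\mathbb C$ and $m_j<m$;
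\item[(V)] $\lambda(\vv)\le q_0$.
\end{itemize}

The vectors $\w_{j,h}=(B-\eta_j)^h\w_j$, $0\le h<m_j$, are linearly independent. We fix row vectors $\ell_{j,h}$ dual to them. By \eqref{eq:jordan}, for $k\ge n$,
\begin{equation}\label{eq:expand}
B^k\x=\sum_{j=1}^J\sum_{h<m_j}\binom kh\eta_j^{k-h}\,\w_{j,h}.
\end{equation}

\begin{lemma}\label{lem:q0}
We have $\lambda(B^k\x)\ge q_0$ for all large $k$, with equality for infinitely many $k$.
\end{lemma}

\begin{proof}
The polynomial $f=\prod_{\lambda(\eta_j)=0}(X-\eta_j)^{m_j}\in\OO[X]$ is monic of degree at most $n$, its constant term is a unit, and $f(B)\y=\mathbf0$. So the recurrence for $B^k\y$ can be solved over $\OO$ both forwards and backwards. Consequently the minimum of $\lambda(B^k\y)$ over any $n$ consecutive indices is $q_0$. Finally, $\lambda(B^k(\x-\y))\to\infty$ by Lemma~\ref{lem:orbit}(1).
\end{proof}

\begin{lemma}\label{lem:pivot}
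Suppose that the iteration converges up to order $r$, and let $i$ be a coordinate with $\lim\z_k^i[0]\ne0$. Then the sequence
\[
\g_k=A^k\x/(A^k\x)^i
\]
is defined for large $k$, is at most finite and regular, and converges up to order $r$.
\end{lemma}

\begin{proof}
For large $k$ the element $\z_k^i$ is a unit. Hence $\g_k=\z_k/\z_k^i$ is at most finite, and $c_k=(B^k\x)^i$ satisfies $\lambda(c_k)=\lambda(B^k\x)$. Since $\ell_{1,0}B^k\x=1$, these valuations are at most $-\lambda(\ell_{1,0})$. As $(B^k\x)$ is regular, they take finitely many values. Thus $d^{-\lambda(c_k)}B^k\x$ is a regular sequence whose $i$-th coordinate is a unit, and $(\g_k)$ is regular by Lemma~\ref{lem:arith}. Convergence follows by induction along the union of the supports of the $\g_k$ from
\[
\z_k[q]=\z_k^i[0]\,\g_k[q]+\sum_{0\le p<q}\z_k^i[q-p]\,\g_k[p].\qedhere
\]
\end{proof}

\begin{theorem}[Convergence criterion]\label{thm:main}
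Let $A\in\C^{n\times n}$ and $A^n\x\ne\mathbf0$. Put $\uu_k=A^k\x/\|A^k\x\|_2$ and $\omega=\nu_1/|\nu_1|$.
\begin{enumerate}
\item Condition \textup{(S)} holds if and only if there are scalars $s_k$ such that $(s_kA^k\x)$ is regular and has a nonzero weak limit. Every such limit is a multiple of $\vv$.
\item The power iteration converges if and only if \textup{(S)} and \textup{(V)} hold. In this case
\[
\omega^{-k}\uu_k\wkto\frac{\vv}{\|\vv\|_2},\qquad \uu_k^*A\uu_k\wkto\nu_1 .
\]
\item The sequence $(\uu_k)$ converges weakly if and only if \textup{(S)} and \textup{(V)} hold and $\nu_1$ is a positive element of $\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Assume (S), and group the components of $\x$ with respect to $B$. Then $\x_{(1)}=\w_1$, $\x_{(\theta)}=\mathbf0$ for $|\theta|>1$, and $(B-\theta)^{m-1}\x_{(\theta)}=\mathbf0$ for $|\theta|=1$, $\theta\ne1$. By Lemma~\ref{lem:orbit}, the following sequence is regular and
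\begin{equation}\label{eq:zk}
\z_k:=(m-1)!\,k^{1-m}B^k\x\wkto\vv .
\end{equation}

Conversely, absorb $\nu_1^k$ into $s_k$, so that $(s_kB^k\x)$ is regular with a nonzero weak limit. Apply $\ell_{j,h}$ and use \eqref{eq:expand}. Each sequence $s_k\binom kh\eta_j^{k-h}$ is regular and weakly convergent, and for at least one pair $(j_0,h_0)$ the limit is nonzero. In particular $\eta_{j_0}\ne0$. It follows that all the sequences $s_kk^h\eta_j^k$ with $h<m_j$ are regular and weakly convergent, and that
\[
t_k:=s_kk^{h_0}\eta_{j_0}^k\wkto b\ne0 .
\]
We apply Theorem~\ref{thm:growth} with $\zeta=\eta_j/\eta_{j_0}$ and $p=m_j-1-h_0$. For $j=j_0$ it gives $p\le0$, that is, $h_0=m_{j_0}-1$. For $j\ne j_0$ we have $\zeta\ne1$. So $\zeta\in\OO$, and either $|\pi(\zeta)|<1$, or $\zeta$ is a complex number of modulus one and $m_j<m_{j_0}$. Thus $(|\nu_{j_0}|,m_{j_0})$ is the only lexicographic maximum. Hence $j_0=1$ and (S) holds. Furthermore $t_k=s_kk^{m-1}$, and \eqref{eq:zk} gives
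\begin{equation}\label{eq:limit}
s_kB^k\x\wkto b\,\vv/(m-1)! .
\end{equation}

(2) Multiplying $\x$ by $d^{-q_0}$ changes none of the assertions, so let $q_0=0$. Assume (S) and (V). By Lemma~\ref{lem:q0} the vectors in \eqref{eq:zk} are at most finite for large $k$. Hence $\lambda(\vv)\ge0$, and (V) gives $\lambda(\vv)=0$. So the iteration converges. The element $\vv^*\vv$ is a positive unit, and
\[
\omega^{-k}\uu_k=\frac{\z_k}{\sqrt{\z_k^*\z_k}},\qquad \uu_k^*A\uu_k=\frac{\z_k^*A\z_k}{\z_k^*\z_k}.
\]
By Lemma~\ref{lem:arith} these sequences are regular and have the stated limits.

Conversely, suppose that the iteration converges. Lemma~\ref{lem:pivot} gives a regular sequence $\g_k=s_kB^k\x\wkto\g$ with $\lambda(\g_k)=\lambda(\g)=0$. By (1), condition (S) holds. With $t_k$ and $b$ as above, $\lambda(t_k)=-\lambda(B^k\x)$, and this is zero for infinitely many $k$ by Lemma~\ref{lem:q0}. Therefore $b$ has no coefficients of negative order. By \eqref{eq:limit}, $\lambda(\vv)=-\lambda(b)\le0$, which is (V).

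(3) Sufficiency is the case $\omega=1$ of (2). If $(\uu_k)$ converges weakly, then (S) and (V) hold by (2), and $(\uu_k)$ is regular. Let again $q_0=0$, and choose $i$ such that $\vv^i$ is a unit. By Lemma~\ref{lem:arith}, $\omega^k=\uu_k^i/(\omega^{-k}\uu_k^i)$ has a weak limit $\beta$. Then $|\beta[0]|=1$ and $\omega\beta=\beta$, so $\omega=1$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~4.3]{EMS} we have $m=1$, $|\pi(\eta_j)|<1$ for $j\ge2$, $\lambda(\vv)=0\le q_0$ and $\omega=1$. So that theorem is a special case.

For the maximum norm, assume (S), (V) and $\lambda(\vv)=0$. For large $k$ the maximum of the $|\z_k^i|$ is attained at a coordinate for which $|\vv^i[0]|$ is maximal. If $|\vv^i|$ is the same for all such coordinates, Lemma~\ref{lem:arith} gives $\omega^{-k}A^k\x/\|A^k\x\|_{\max}\wkto\vv/\|\vv\|_{\max}$. This contains \cite[Theorem~4.4]{EMS}, where there is only one such coordinate.
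\end{remark}

We turn to the speed of convergence. When (S) and (V) hold, we scale $\x$ so that $\lambda(\vv)=q_0=0$, fix $i$ such that $\vv^i$ is a unit, and put
\begin{equation}\label{eq:gk}
\g_k=\frac{A^k\x}{(A^k\x)^i},\qquad \g=\frac{\vv}{\vv^i},\qquad E_k(r)=|\g_k-\g|_r .
\end{equation}

\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume \textup{(S)} and \textup{(V)}, and that $\x$ is not an eigenvector.
\begin{enumerate}
\item If $m\ge2$, then $E_k(r)=O(1/k)$ for every $r$, and $\liminf_kkE_k(r)>0$ for all sufficiently large $r$.
\item If $m=1$, put
\[
\rho=\max_{j\ge2}|\pi(\eta_j)|<1,\qquad \gamma=\min_{|\pi(\eta_j)|=\rho}\lambda\bigl(\eta_j-\pi(\eta_j)\bigr)\in(0,\infty].
\]
If $\rho=0$, then $\g_k\to\g$ strongly. If $\rho>0$, then for every sufficiently large $r$ there is an integer $D(r)\ge0$ with
\[
0<\limsup_{k\to\infty}\frac{E_k(r)}{k^{D(r)}\rho^k}<\infty,
\]
and $D(r)=r/\gamma+O(1)$ as $r\to\infty$, where $r/\infty=0$.
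\end{enumerate}
In particular, the convergence is strong exactly when $m=1$ and $\rho=0$.
\end{theorem}

\begin{proof}
Define the at most finite matrix $Q$ by $Q\z=\z-\z^i\g$. Then $Q\vv=\mathbf0$, and $\ell Q=\ell$ for every row vector with $\ell\vv=0$. With $\z_k$ from \eqref{eq:zk} we have $\g_k-\g=Q\z_k/\z_k^i$. By Lemma~\ref{lem:arith}, for fixed $r$ and large $k$ each of $E_k(r)$ and $|Q\z_k|_r$ is at most a constant times the other.

(1) By \eqref{eq:orbit} and (S), every coefficient of $\z_k-\vv$ is $O(1/k)$. This gives the upper bound. For $\ell=\ell_{1,m-2}$ we have $\ell\vv=0$, and so
\[
\ell Q\z_k=(m-1)!\,k^{1-m}\binom k{m-2}=\frac{m-1+o(1)}k .
\]
The constant term of the left side is a fixed finite linear combination of coefficients of $Q\z_k$ of order at most $-\lambda(\ell)$. This gives the lower bound for $r\ge-\lambda(\ell)$.

(2) Here $Q\z_k=QB^k(\x-\w_1)$. If $\rho=0$, its valuation tends to infinity by Lemma~\ref{lem:orbit}(1). Let $\rho>0$ and put
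\[
L(l)=\min_{|\theta|=\rho}\lambda\bigl(Q(B-\theta)^l\x_{(\theta)}\bigr),\qquad D(r)=\max\{l\ge0: L(l)\le r\}.
\]
Let $j$ attain the minimum defining $\gamma$, and let $\theta=\pi(\eta_j)$. By \eqref{eq:jordan},
\[
\ell_{j,0}\,Q(B-\theta)^l\x_{(\theta)}=(\eta_j-\theta)^l .
\]
If $\gamma<\infty$, this gives $L(l)\le\gamma l-\lambda(\ell_{j,0})$, and Lemma~\ref{lem:orbit}(1) gives $L(l)\ge\gamma l-C$. If $\gamma=\infty$, then $L(0)<\infty$ and $L(l)=\infty$ for $l\ge n$. In both cases $D(r)$ is defined for large $r$ and equals $r/\gamma+O(1)$. By \eqref{eq:orbit}, the finitely many coefficients of $Q\z_k$ of order at most $r$ form a vector exponential polynomial with $\tau=\rho$ and $D=D(r)$. Lemma~\ref{lem:exp}(1) completes the proof.
\end{proof}

A computation keeps only finitely many coefficients, so it is natural to ask how far a divergent iteration still converges. We answer this for at most finite data. The following standard splitting refines \cite[Proposition~5.3]{EMS}. For the rest of this section, the vectors $\x_{(\theta)}$ are formed with respect to $A$.

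\begin{lemma}\label{lem:split}
Let $A$ and $\x$ be at most finite. Then the eigenvalues of $A$ lie in $\OO$, and their complex parts are the eigenvalues of $\pi(A)$, with multiplicities. Each $\x_{(\theta)}$ is at most finite, and $\pi(\x_{(\theta)})$ is the component of $\pi(\x)$ in the generalized eigenspace of $\pi(A)$ for $\theta$.
\end{lemma}

\begin{proof}
The characteristic polynomial $\chi$ of $A$ is monic over $\OO$, so its roots lie in $\OO$, and $\pi(\chi)$ is the characteristic polynomial of $\pi(A)$. Write $\chi=\prod_\theta\chi_\theta$, where $\chi_\theta$ collects the roots with complex part $\theta$. Linear factors of different $\chi_\theta$ differ by a unit, so the $\chi_\theta$ are pairwise comaximal in $\OO[X]$. By the Chinese remainder theorem, $\x_{(\theta)}=p_\theta(A)\x$ with $p_\theta\in\OO[X]$. It remains to apply $\pi$ to $\chi_\theta(A)\x_{(\theta)}=\mathbf0$ and to $\x=\sum_\theta\x_{(\theta)}$.
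\end{proof}

Let $A$ and $\x$ be at most finite with $\pi(A)^n\pi(\x)\ne\mathbf0$. Then $\lambda(A^k\x)=0$ for all $k$. Hence convergence up to order zero is equivalent to convergence of the iteration for the complex pair $(\pi(A),\pi(\x))$, which we now assume. Denote the data $\nu_1,m,\vv$ of this pair by $\mu,\kappa,\vv_0$. By Theorem~\ref{thm:main} and \eqref{eq:zk},
\begin{equation}\label{eq:complex}
(\kappa-1)!\,k^{1-\kappa}\mu^{-k}\pi(A)^k\pi(\x)\longrightarrow\vv_0\ne\mathbf0 .
\end{equation}
Choose $i$ with $\vv_0^i\ne0$ and put
\[
F(X)=\bigl((A-X)^\kappa\x_{(\mu)}\bigr)^i\in\OO[X].
\]
By Lemma~\ref{lem:split}, $\pi(F)$ vanishes at $\mu$ and has derivative $-\kappa\mu^{\kappa-1}\vv_0^i\ne0$ there. By Hensel's lemma, $F$ has a unique root $\nu\in\OO$ with $\pi(\nu)=\mu$. Factoring out $X-\nu$ shows that
\begin{equation}\label{eq:hensel}
\lambda(F(\eta))=\lambda(\eta-\nu)\qquad\text{for all }\eta\in\OO\text{ with }\pi(\eta)=\mu .
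\end{equation}
For $\kappa=1$ we simply have $\nu=(A\x_{(\mu)})^i/\x_{(\mu)}^i$.

\begin{theorem}[Order of divergence]\label{thm:order}
Let $A$ and $\x$ be at most finite with $\pi(A)^n\pi(\x)\ne\mathbf0$, and suppose that the iteration for $(\pi(A),\pi(\x))$ converges. Let $q^*$ be the least valuation of the vectors
\begin{align*}
&\x_{(\theta)}&&\text{for }|\theta|>|\mu|,\\
&(A-\nu\theta/\mu)^{\kappa-1}\x_{(\theta)}&&\text{for }|\theta|=|\mu|,\ \theta\ne\mu,\\
&(A-\nu)^\kappa\x_{(\mu)}.
\end{align*}
For rational $r\ge0$, the iteration for $(A,\x)$ converges up to order $r$ if and only if $r<q^*$. It converges if and only if $q^*=\infty$.
\end{theorem}

\begin{proof}
For $\eta\in\OO$ with $\pi(\eta)=\mu$, define $q(\eta)$ like $q^*$, with $\eta$ in place of $\nu$. Multiplication by an at most finite matrix does not decrease $\lambda$. Hence Lemma~\ref{lem:orbit}(3), applied to $A/\eta$, says that
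\begin{equation}\label{eq:qeta}
k^{1-\kappa}(A/\eta)^k\x\ \text{ converges up to order }r\iff r<q(\eta).
\end{equation}
It also gives convergence at all orders if $q(\eta)=\infty$. These vectors are at most finite, and their constant terms have a nonzero limit by \eqref{eq:complex}. Taking $\eta=\nu$ proves both sufficiency statements.

Conversely, let the iteration converge up to order $r$. Lemma~\ref{lem:pivot} gives at most finite vectors $\g_k=A^k\x/c_k$ that converge up to order $r$, where $c_k$ is a fixed coordinate of $A^k\x$. Since $\lambda(A^k\x)=0$, the $c_k$ are units. The ratio $c_{k+1}/c_k$ is a coordinate of $A\g_k$, so $c_{k+1}/c_k\to_r\eta$ for some $\eta$. By Lemma~\ref{lem:orbit} and Theorem~\ref{thm:ratio}, $\eta$ is a unit and, for some $e$,
\[
k^{-e}(A/\eta)^k\x=\frac{c_k}{k^e\eta^k}\,\g_k
\]
converges up to order $r$ to a vector with a nonzero constant term. Comparison with \eqref{eq:complex} shows that $k^{\kappa-1-e}(\mu/\pi(\eta))^k$ has a nonzero limit. So $\pi(\eta)=\mu$ and $e=\kappa-1$.

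Now \eqref{eq:qeta} gives $q(\eta)>r$. In particular $\lambda(F(\eta))>r$, and $\lambda(\eta-\nu)>r$ by \eqref{eq:hensel}. Replacing $\eta$ by $\nu$ therefore changes the vectors defining $q(\eta)$ only at orders above $r$. Hence $q^*>r$. If the iteration converges, this holds for every $r$.
\end{proof}

By Lemma~\ref{lem:pivot}, all coefficients of $A^k\x/(A^k\x)^i$ of order below $q^*$ converge. If $q^*$ is finite, the coefficient of order $q^*$ diverges.

\section{Applications of the convergence criterion}

We first return to the setting of \cite[Theorem~5.5]{EMS}. Diagonalizability can be dropped there, and the condition on the start vector can be checked over $\mathbb C$.

\begin{corollary}\label{cor:simple}
Let $A\ne0$ and $A'=d^{-\lambda(A)}A$. Suppose that $\pi(A')$ has an algebraically simple eigenvalue $\mu\ne0$ that exceeds all others in modulus, with left eigenvector $\ell$. Then the power iteration converges for every at most finite $\x$ with $\ell\,\pi(\x)\ne0$. Moreover $m=1$, and the Rayleigh quotients converge weakly to the eigenvalue of $A$ of largest modulus.
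\end{corollary}

\begin{proof}
We may assume $A=A'$. By Lemma~\ref{lem:split}, exactly one eigenvalue of $A$, counted with multiplicity, has complex part $\mu$. By the same lemma $\x_{(\mu)}$ is an eigenvector of valuation zero. So $\vv=\x_{(\mu)}$, $m=1$, and (S) holds. The matrix $B$ and the vector $\y=\x-\x_{(0)}$ are at most finite, which gives (V).
\end{proof}

For a general matrix, either almost all complex start vectors succeed or almost all fail.

\begin{corollary}\label{cor:generic}
Let $A$ be not nilpotent. Let $\nu_j$ be its distinct eigenvalues, $\Pi_j$ the spectral projections and $m_j$ the sizes of the largest Jordan blocks, with $(|\nu_1|,m_1)$ lexicographically maximal. Define $B$ and $\eta_j$ as before, and put $Y=\sum_{\lambda(\eta_j)=0}\Pi_j$. There is a finite union $Z$ of proper subspaces of $\mathbb C^n$ with the following property. For every at most finite $\x$ with $\pi(\x)\notin Z$, the power iteration converges if and only if these data satisfy \textup{(S)} and
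\[
\lambda\bigl((B-1)^{m_1-1}\Pi_1\bigr)\le\min_{0\le k<n}\lambda(B^kY).
\]
\end{corollary}

\begin{proof}
For a matrix $G\ne0$ we have $\lambda(G\x)=\lambda(G)$ unless $\pi(\x)$ lies in the kernel of the nonzero complex matrix $G[\lambda(G)]$. Let $Z$ be the union of these kernels for the matrices $(B-\eta_j)^{m_j-1}\Pi_j$ and $B^kY$, $0\le k<n$. If $\pi(\x)\notin Z$, then each $\Pi_j\x$ has height $m_j$, and (V) is the displayed inequality.
\end{proof}

For root finding, condition (V) disappears. Recall that the companion matrix of a monic $P\in\C[X]$ of degree $n$ is the matrix of multiplication by $X$ on $\C[X]/(P)$ in the basis $1,X,\dots,X^{n-1}$.

\begin{corollary}\label{cor:poly}
Let $P=\prod_j(X-\nu_j)^{m_j}\ne X^n$ have degree $n$, with distinct $\nu_j$ and $(|\nu_1|,m_1)$ lexicographically maximal. The power iteration for its companion matrix and $\x=(1,0,\dots,0)^{\mathrm T}$ converges if and only if \textup{(S)} holds.
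\end{corollary}

\begin{proof}
The vector $\x$ represents the polynomial $1$, so its components have heights $m_j$. We have to show that (S) implies (V). Put $T=X/\nu_1$ and
\[
P_1=\prod_{\lambda(\eta_j)=0}(T-\eta_j)^{m_j},\qquad P_0=\prod_{\lambda(\eta_j)>0}(T-\eta_j)^{m_j},\qquad N=\deg P_1 .
\]
Then $B$ is multiplication by $T$ modulo $P_0P_1$, and $\y$ is congruent to $0$ modulo $P_0$ and to $1$ modulo $P_1$. These two monic polynomials are comaximal in $\OO[T]$. Hence $B^k\y=P_0f_k$ with $f_k\in\OO[T]$ and $\deg f_k<N$. Comparing residues modulo each $(T-\eta_j)^{m_j}$ gives
\[
\vv=c\,P_0\,\frac{P_1}{T-1},\qquad c^{-1}=\prod_{j\ge2}(1-\eta_j)^{m_j},
\]
and $c$ is a unit by (S).

Now compute valuations from the coefficients in the variable $X$. The polynomial $P_1/(T-1)\in\OO[T]$ has degree $N-1$, and its two extreme coefficients in $T$ are units. Therefore
\[
\lambda\Bigl(\frac{P_1}{T-1}\Bigr)=\min\{0,-(N-1)\lambda(\nu_1)\}\le\lambda(f_k).
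\]
By Gauss's lemma, $\lambda$ is additive on products of polynomials. So $\lambda(\vv)\le\lambda(B^k\y)$ for all $k$.
\end{proof}

For example, the iteration converges for $P=(X-2d)(X-d)$. The complex part of its companion matrix is nilpotent, so \cite[Theorem~5.5]{EMS} does not apply.

All the results above apply to Puiseux series, which form a subfield of $\C$. For convergent Puiseux series, the criterion turns formal convergence into analytic convergence, although no bound uniform in the order is assumed.

\begin{corollary}\label{cor:analytic}
Let the entries of $A$ and $\x$ be convergent Puiseux series in $d$, with $A^n\x\ne\mathbf0$, and suppose that the power iteration converges. Then there are $N\in\mathbb N$ and $0<\varepsilon\le1$ with the following property. As functions of $s=d^{1/N}$, the vectors $\g$ and $\g_k$ in \eqref{eq:gk} are holomorphic on $|s|\le\varepsilon$ for all large $k$, and $\g_k\to\g$ uniformly there. If $m=1$, the uniform error is $O(\tilde\rho^k)$ for some $\tilde\rho<1$.
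\end{corollary}

\begin{proof}
By Puiseux's theorem, the convergent Puiseux series form an algebraically closed field. So for some $N$ all $\eta_j$ and $\w_{j,h}$ are meromorphic near $s=0$. Fix $0<\tilde\rho<1$ above all those $|\pi(\eta_j)|$ that are less than one. Choose $\varepsilon$ so that on $|s|\le\varepsilon$ there are no poles except at $0$, the function $\vv^i$ has no zeros, and $|\eta_j(s)|<\tilde\rho$ for those $j$.

By \eqref{eq:expand} and (S), the vectors \eqref{eq:zk} converge to $\vv$ uniformly on the circle $|s|=\varepsilon$, with error $O(\tilde\rho^k)$ if $m=1$. By (V) and Lemma~\ref{lem:q0}, $\z_k-\vv$ has no pole at $0$ for large $k$. The maximum principle extends the estimate to the disc. It remains to divide by $\z_k^i$.
\end{proof}

\section{Complexity and examples}

The cost of one step is discussed in \cite[Section~6]{EMS}. We can now bound the number of steps in exact arithmetic. In the setting of Corollary~\ref{cor:analytic} with $m=1$, Cauchy's inequalities give
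\[
E_k(r)\le C\varepsilon^{-Nr}\tilde\rho^{\,k}\qquad(r\ge0,\ k\ge k_0),
\]
with $C$ and $k_0$ independent of $r$. Thus $O(1+r+\log(1/\delta))$ steps give all coefficients of $\g$ of order at most $r$ with error below $\delta<1$. The implied constant depends on $A$ and $\x$.

\begin{example}[Infinitely large components]
Let
\[
A=\begin{pmatrix}2&0&0\\0&1&1\\0&d^2&1\end{pmatrix},\qquad \x=(1,0,1)^{\mathrm T}.
\]
The components of $\x$ for the eigenvalues $1\pm d$ are $\frac12(0,\pm d^{-1},1)^{\mathrm T}$, so \cite[Theorem~4.3]{EMS} does not apply to $A/2$ and $\x$. Corollary~\ref{cor:simple} gives convergence, with $\rho=1/2$ and $\gamma=1$. Indeed, the second coordinate of $\g_k$ is $2^{-k}\sum_l\binom k{2l+1}d^{2l}$, and its coefficient of order $2l$ decays like $k^{2l+1}2^{-k}$.
\end{example}

\begin{example}[A spectral gap is not enough]
Let
\[
A=\begin{pmatrix}4&0&0\\0&2&d^{-1}\\0&0&1\end{pmatrix}.
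\]
This matrix is diagonalizable and satisfies (S), but $\lambda(\Pi_1)=0>-1=\lambda(BY)$. By Corollary~\ref{cor:generic}, the iteration diverges for almost every complex start vector. For $\x=(1,0,1)^{\mathrm T}$ we have $A^k\x=(4^k,(2^k-1)d^{-1},1)^{\mathrm T}$, and the first coordinate of $\uu_k$ begins with $4^kd/(2^k-1)$. The sequence $4^{-k}A^k\x$ does converge weakly, in accordance with Theorem~\ref{thm:main}(1), but its terms are infinitely large.
\end{example}

\begin{example}[Eigenvalues of equal or nearly equal modulus]
Let
\[
A=\begin{pmatrix}1&1&0\\0&1&0\\0&0&\zeta\end{pmatrix},\qquad \x=(0,1,1)^{\mathrm T},\qquad A^k\x=(k,1,\zeta^k)^{\mathrm T}.
\]
For $\zeta=-1$ the iteration converges, although there is no gap in modulus. For $\zeta=-1+d$ we have $|\zeta|\prec1$, but (S) fails and $q^*=1$. Indeed, the coefficient of $d$ in $\zeta^k/k$ is $(-1)^{k-1}$.
\end{example}

\begin{example}[Convergence to finite order]
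Let
\[
A=\begin{pmatrix}1&1\\d&1\end{pmatrix},\qquad\x=(0,1)^{\mathrm T}.
\]
Here $\mu=1$, $\kappa=2$, $F=2(1-X)$ and $\nu=1$. Since $(A-1)^2\x=d\x$, we get $q^*=1$. Directly,
\[
\frac{A^k\x}{(A^k\x)^1}=\Bigl(1,\ \frac1k+\frac{k^2-1}{3k}\,d+\dots\Bigr)^{\mathrm T}.
\]
The eigenvectors of $A$ are $(1,\pm d^{1/2})^{\mathrm T}$. So when $q^*$ is finite, the limits of the coefficients below $q^*$ need not be the coefficients of an eigenvector.
\end{example}

\end{document}
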